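# The Communication Cost of Refereed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In refereed learning, a verifier chooses between two black-box models with the help of two provers, at least one of which is honest. Canetti, Linder and Wagaman showed that one verifier query to the ground truth, $O(\varepsilon^{-2})$ prover queries to it, and $\widetilde O(\varepsilon^{-2})\cdot\mathrm{poly}(d)$ bits of communication suffice on the domain $\{0,1\}^d$. Their approximation factor is $1+\varepsilon$ for the zero-one loss and $3+\varepsilon$ for a general metric loss.

We reduce the communication to $O(d+\log\frac1\varepsilon)$ bits, with the same numbers of ground-truth queries and with factor $1+\varepsilon$ for every metric. This is optimal for $\varepsilon\ge 2^{-d}$. Our main result determines the price of limiting interaction. If the provers send a fixed number $t\ge2$ of messages in turn, then the optimal dependence on $\varepsilon$ among public-coin protocols is $\varepsilon^{-1/(t-1)}$, up to logarithmic factors. In particular, one claim and one rebuttal need only $\widetilde O(d/\varepsilon)$ bits. Even a single simultaneous round needs only $\widetilde O(d/\varepsilon^{3/2})$ bits.

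## 1 Introduction

Two accurate models may disagree on a tiny part of their domain, and their losses there may be nearly equal. To tell which is better, one must locate the disagreements and then obtain the true labels of many of them. Both steps can be beyond the means of the party that has to choose.

Canetti, Linder and Wagaman [CLW25] showed how to hand both steps to two competing provers. The provers find and label $O(\varepsilon^{-2})$ informative points, and the verifier checks just one label. However, the verifier still receives every point and takes part in certifying it. Its communication and running time therefore grow as $\varepsilon^{-2}\cdot\mathrm{poly}(d)$. We ask how much of this cost is necessary, and how the answer depends on the amount of interaction.

### 1.1 This work

We keep the ground-truth budget of [CLW25] throughout: one query for the verifier and $O(\varepsilon^{-2}\log\frac1\beta)$ for an honest prover, where $\beta$ is the failure probability. The second restriction matters. Provers that label all $2^d$ points could simply certify both losses with the summation protocol of [CLW25].

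#### 1.1.1 Measuring interaction

A protocol has *$t$ turns* if the provers send $t$ messages in total, one after another, and each message is shown to the other prover. Thus two turns consist of a claim and a rebuttal. A *one-round* protocol is more restrictive: the verifier speaks once and the provers answer simultaneously. The verifier's coins count toward the communication.

#### 1.1.2 Our results

In this overview $\beta$ is constant, numerical precision is ignored, and $\widetilde O$ hides powers of $\log\frac1\varepsilon$.

**Protocols.** We improve the dependence on $\varepsilon$ at each level of interaction.

**Theorem 1.1 (Theorems 4.1, 4.2 and 4.4, informal).** *For every metric loss there are protocols with factor $1+\varepsilon$, one verifier query and $O(\varepsilon^{-2})$ prover queries to the ground truth, and the following communication.*

| Interaction | Communication |
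|---|---|
| unrestricted | $O(d+\log\frac1\varepsilon)$ |
| $t\ge 2$ turns | $\widetilde O(d\,\varepsilon^{-1/(t-1)})$ |
| one round | $\widetilde O(d\,\varepsilon^{-3/2})$ |

The verifier's running time has the same dependence on $\varepsilon$, up to logarithmic factors. Honest provers run in time $2^d\cdot\mathrm{poly}(d,1/\varepsilon)$, and the factor $2^d$ is unavoidable for black-box models [CLW25].

**Lower bounds.** The exponent $1/(t-1)$ cannot be improved with public coins, even if the provers know every label.

**Theorem 1.2 (Theorems 5.1 and 5.6, informal).** *Suppose the verifier makes $O(1)$ queries. For each fixed $t\ge2$, a public-coin $t$-turn protocol needs $\Omega(\varepsilon^{-1/(t-1)})$ bits, provided $2^d\ge4/\varepsilon$. Every protocol needs $d-O(1)$ bits.*

Two questions remain open. We do not know whether private coins can beat the exponent $1/(t-1)$. For one public-coin round with deterministic honest provers, our results place the exponent between $1$ and $3/2$.

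#### 1.1.3 Our techniques

**From losses to an election.** As in [CLW25], we weight each point by the distance between the two predictions. We divide this weight between the models according to the difference of their losses. This gives an election in which the better model leads by a margin $\Omega(\varepsilon)$, although almost all ballots may be blank. A sample with a short seed and a standard counting game then give the first row of the table.

**Few turns.** Suppose the sample were available for free. Repeatedly splitting its $\varepsilon^{-2}$ labels into blocks would still cost $\varepsilon^{-2/(t-1)}$ bits in $t$ turns. To halve this exponent we avoid reporting counts.

Attach a random voter to each node of a binary tree, and keep the node if the voter supports a given model. The resulting branching process is critical exactly when the election is tied. With suitable calibration, survival to depth $L$ amplifies a small margin by a factor $\Omega(L)$. A surviving path has an $O(L)$-bit description and can be found by dynamic programming. We compose $t-1$ such amplifiers, one per turn. The last turn checks the label and the sampling together, so sparse disagreement costs no extra turn.

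**One round.** Survival has a certificate of size $L$, and extinction typically has one of size $O(L^2)$. Two amplifiers with opposite signs therefore amplify the margin by $\Omega(L^2)$, with certificates of size $O(L^3)$ for both outcomes. Opposing certificates must conflict at some voter.

**Lower bounds.** We descend the protocol tree while maintaining two sets of inputs. Their game values are separated, but inputs in one set are easily perturbed into the other. The perturbation rate grows only when the speaker changes. This follows Korten's top-down method for circuits [Kor26]. We add a step showing that a verifier's coin toss costs only constant factors, which preserves the tight exponent.

### 1.2 Related work

The closest work is [CLW25], which supplies the model and the rescaled sampling distribution. We know of no published improvement of its communication bound. Estimating a difference of losses by importance sampling is a known idea [SLS12, CD21]. It is all that is needed to replace $3+\varepsilon$ by $1+\varepsilon$, and we regard that step as a preliminary.

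Games with competing provers are studied in [FK97, CRR13]. Work on debate [BIP23, BIM+26, LXCB26] concentrates on the judge's queries and the debaters' efficiency. Our counting game is the gate-by-gate game of [KW90], which [BIM+26] applies to debate. Our samplers use two-point sampling [CG89] and Indyk's analysis of min-wise hashing [Ind01].

The exponent $1/(t-1)$ is familiar from depth-$t$ circuits for the coin problem. Upper bounds appear in [OW07, Ama09, RS17], explicit versions in [LSSTV19, ST23], and lower bounds follow from [Hås86, SV10]. We borrow alternating amplification from this literature, and layers of bounded width from [HMP06, RS17]. Those circuits have fan-in exponential in $\varepsilon^{-1/(t-1)}$ and receive their coins as inputs. Our branching construction lets provers find their moves with only polynomial dependence on $1/\varepsilon$, and it also yields the one-round protocol. That protocol rests on monotone functions whose influence exceeds the square root of their certificate size, a phenomenon observed in [OS07].

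Lemma 5.2 is due to Korten [Kor26]. Lemma 5.3 adapts the mirror-set argument of [GRSS23, Kor26]. We prove both in the form we need.

### 1.3 Organization

Section 2 fixes the model and Section 3 builds the tools. Section 4 gives the three protocols. Section 5 proves the lower bounds.

## 2 Framework for refereed learning

Logarithms are binary. Fix $\varepsilon\in(0,\frac12]$ and $\beta\in(0,\frac13]$, and write $\Lambda=d+\log\frac1\varepsilon$.

An instance consists of functions $f,h_0,h_1:\{0,1\}^d\to\mathcal Y$ and a probability mass function $Q$ on $\{0,1\}^d$. All parties have query access to these four functions. For a metric $\ell$ on $\mathcal Y$, the loss of $h_b$ is
$$\mathcal L_b=\sum_x Q(x)\,\ell(h_b(x),f(x)).$$
As in [CLW25], $Q$ and $\ell$ are *$\lambda$-precise*: their values are multiples of $2^{-\lambda}$ and are smaller than $2^\lambda$. An oracle call or an evaluation of $\ell$ takes one step.

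**Definition 2.1 (Refereed learning protocol [CLW25]).** A protocol $[\mathcal P_0,\mathcal P_1,\mathcal V]$ is a *$(1+\varepsilon,\beta)$-refereed learning protocol* if the following holds on every instance. Whenever one prover follows the protocol, and whatever the other does, the verifier's output $v$ satisfies
$$\Pr\big[\mathcal L_v\le(1+\varepsilon)\min(\mathcal L_0,\mathcal L_1)\big]\ge1-\beta .$$

The dishonest prover is unbounded and knows the instance. Call $s\in\{0,1\}$ the *winner* of an instance if $\mathcal L_{1-s}>(1+\varepsilon)\mathcal L_s$. If there is no winner then both outputs are acceptable. Our correctness proofs therefore assume that a winner $s$ exists.

**Definition 2.2 (Turns and public coins).** In a *$t$-turn* protocol the provers send $t$ messages in a fixed order of speakers, and every message is shown to all parties. The verifier may toss coins, make queries and send messages at any time. The protocol is *public-coin* if each speaker has seen all coins tossed so far by the verifier.

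The verifier *inspects* a point $x$ by querying $f,h_0,h_1,Q$ once each at $x$.

**Definition 2.3 (Query-efficient protocol).** A protocol is *query-efficient* if the following hold in every execution.

- The verifier inspects at most one point and makes no other queries.
- An honest prover is deterministic, makes $O(\varepsilon^{-2}\log\frac1\beta)$ queries to $f$, and runs in time $2^d\,\mathrm{poly}(d,\lambda,1/\varepsilon)\log\frac1\beta$.

The query delegation lemma of [CLW25, Section 3.2] can replace an inspection by a single query to one of the four oracles. This costs one more round and $O(d+\lambda+\log|\mathcal Y|)$ bits.

## 3 Tools for refereed learning

### 3.1 Ballots

Define
$$w(x)=Q(x)\,\ell(h_0(x),h_1(x)),\qquad g(x)=Q(x)\big(\ell(h_1(x),f(x))-\ell(h_0(x),f(x))\big).$$
The triangle inequality gives $|g(x)|\le w(x)$ and $\sum_xw(x)\le\mathcal L_0+\mathcal L_1$. Also $\sum_x g(x)=\mathcal L_1-\mathcal L_0$, so $w$ is not identically zero when there is a winner. The *scale* is the integer $a\in[-2\lambda,\lambda]$ with $2^{a-1}<\max_xw(x)\le2^a$. If $w\equiv0$, honest provers send arbitrary messages.

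Let $K$ be the least power of two with $K\ge2^{d+6}/\varepsilon$. A *ballot* is a pair $(x,j)\in\{0,1\}^d\times\{0,\dots,K-1\}$. Writing $u=2^aj/K$, the ballot

- *votes for $0$* if $u<\frac12(w(x)+g(x))$;
- *votes for $1$* if $\frac12(w(x)+g(x))\le u<w(x)$;
- is *blank* if $u\ge w(x)$.

A ballot has an $O(\Lambda)$-bit name. Given $a$, one inspection reveals its status. Deciding whether it is blank requires no query to $f$.

**Lemma 3.1 (Margin).** *At least a $2^{-d-1}$ fraction of the ballots are nonblank. At least a $\frac12+\frac\varepsilon8$ fraction of the nonblank ballots vote for $s$.*

*Proof.* Let $Z=2^{-a}K\sum_xw(x)$. Then $Z>K/2$, so $2^d\le\varepsilon Z/32$. At $x$ there are $\lceil 2^{-a}Kw(x)\rceil$ nonblank ballots, of which $\lceil2^{-a-1}K(w(x)+g(x))\rceil$ vote for $0$. The total number of nonblank ballots thus lies in $[Z,\frac{33}{32}Z]$, which proves the first statement.

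The lead of $0$ over $1$ at $x$ is within $2$ of $2^{-a}Kg(x)$. Since $s$ is the winner,
$$\mathcal L_{1-s}-\mathcal L_s>\frac{\varepsilon}{2+\varepsilon}(\mathcal L_0+\mathcal L_1)\ge\frac\varepsilon3\sum_xw(x).$$
So the total lead of $s$ is at least $\frac\varepsilon3Z-2^{d+1}\ge\frac{13}{48}\varepsilon Z\ge\frac\varepsilon4\cdot\frac{33}{32}Z$. ∎

All our protocols settle the scale in the same way, without an extra message.

> **Protocol 1 (opening).** The first message of $\mathcal P_b$ starts with a header $(v_b,a_b,x_b)$, consisting of a recommended output, a scale and a point. Every string is parsed as some header. An honest prover sends the true scale and a maximizer of $w$. After reading both headers, $\mathcal V$ acts as follows.
>
> 1. If $v_0=v_1$, output this bit.
> 2. Otherwise, if $a_b>a_{1-b}$ for some $b$, inspect $x_b$. Prover $\mathcal P_b$ wins if $w(x_b)>2^{a_b-1}$ and loses otherwise.
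> 3. Otherwise continue with the common scale. A prover whose message is malformed loses.
>
> Whenever a prover wins, $\mathcal V$ outputs that prover's recommendation and halts.

The honest prover always wins Step 2. If its scale is the larger one, its point passes the test. If its scale is the smaller one, no point passes. Hence the scale in Step 3 is correct. Headers take $O(d+\log\lambda)$ bits.

### 3.2 Succinct panels

A *voter* is a list $T_1,\dots,T_M$ of ballots, followed by a dummy entry $T_{M+1}$ that votes for $0$. Its *vote* is that of its first nonblank entry. A *pointer* for the vote $v$ is an index $j\le M+1$. It asserts that $T_j$ votes for $v$ and that all earlier entries are blank. Each of these assertions can be checked with one inspection.

**Lemma 3.2 (Succinct panel).** *Fix a constant $\zeta\in(0,1)$. There are a power of two $m=O(\varepsilon^{-2})$ and a length $M=O(2^d\log\frac1\varepsilon)$ such that $O(\Lambda\log\frac1\varepsilon)$ random bits specify $m$ voters with the following properties.*

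1. *The name of any entry is computable in time $\mathrm{poly}(\Lambda)$ without queries.*
2. *With probability at least $1-\zeta$, at least a $\frac12+\frac\varepsilon{32}$ fraction of the voters vote for $s$.*

*Proof.* Put $\kappa=\lceil\log(32/\varepsilon)\rceil$ and $M=\kappa2^{d+1}$. Let $m$ be the least power of two with $m\ge256/(\zeta\varepsilon^2)$. Take a binary field of size $2^{O(\Lambda)}$, large enough to encode ballots, voter indices and positions. Choose independent uniform polynomials $A,B$ of degree at most $6\kappa$. Entry $j$ of voter $i$ is the ballot named by the leading bits of $A(j)+iB(j)$. The voters are pairwise independent. Within a voter, the entries are uniform and $(6\kappa+1)$-wise independent.

Let $\sigma$ be the fraction of all ballots that are nonblank, and $\sigma_s$ the fraction that vote for $s$. Put $J=\lceil\kappa/\sigma\rceil$, which is at most $M$ by Lemma 3.1. Fix a voter and $j\le J$, and condition on $T_j$.

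The earlier entries remain $6\kappa$-wise independent. The probability that they are all blank therefore lies between the inclusion–exclusion sums of orders $6\kappa-1$ and $6\kappa$ for fully independent entries. So does $(1-\sigma)^{j-1}$. The two sums differ by
$$\binom{j-1}{6\kappa}\sigma^{6\kappa}\le\frac{\kappa^{6\kappa}}{(6\kappa)!}\le2^{-6\kappa}.$$
Hence the voter votes for $s$ with probability at least
$$\sigma_s\sum_{j=1}^J\big((1-\sigma)^{j-1}-2^{-6\kappa}\big)\ge\frac{\sigma_s}\sigma(1-e^{-\kappa})-(\kappa+1)2^{-6\kappa}\ge\frac{\sigma_s}{\sigma}-2^{1-\kappa}\ge\frac12+\frac\varepsilon{16}.$$
By Chebyshev's inequality, property 2 fails with probability at most $256/(m\varepsilon^2)\le\zeta$. ∎

A prover finds all $m$ votes and pointers by scanning the lists. This takes at most $m$ queries to $f$.

### 3.3 The branching amplifier

Let $L\ge100$ be an integer and $N$ a power of two. Identify $[N]$ with the field of size $N$. The *bias* of a set $G\subseteq[N]$ is $2|G|/N-1$.

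A *wiring* consists of $4L$ independent, uniformly random affine maps $[N]\to[N]$. For each $i\in[L]$ there are an *item map* $z_i$, two *child maps* $\pi_i^0,\pi_i^1$, and a *root map* $\rho_i$. A wiring takes $8L\log N$ bits. Each map has uniform and pairwise independent values.

Let $B_0\subseteq[N]$ be an initial segment whose size is fixed in Lemma 3.3. For $G\subseteq[N]$ define
$$B_i=\{u:\ z_i(u)\in G,\ \text{and }\pi_i^0(u)\in B_{i-1}\text{ or }\pi_i^1(u)\in B_{i-1}\}\qquad(1\le i\le L),$$
$$\mathrm{Amp}(G)=\{u:\ \rho_j(u)\in B_L\text{ for some }j\in[L]\}.$$
For each wiring, $\mathrm{Amp}(G)$ is monotone in $G$.

Equivalently, each $u$ has a forest of $L$ complete binary trees. The roots lie at layer $L$ and have states $\rho_1(u),\dots,\rho_L(u)$. A node with state $y$ at layer $i\ge1$ carries the item $z_i(y)$, and its children have states $\pi_i^0(y)$ and $\pi_i^1(y)$.

A *witness* for $u$ is a path from a root to a layer-$0$ node whose state lies in $B_0$. It takes $L+\lceil\log L\rceil$ bits and *cites* the $L$ items along the path. Whether a path is a witness can be checked without knowing $G$. We have $u\in\mathrm{Amp}(G)$ if and only if some witness for $u$ cites only members of $G$.

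For the rest of Sections 3 and 4, let $c=e^{-16}/12$. We have not optimized constants.

**Lemma 3.3 (Amplification).** *There are an absolute constant $A_0$ and a choice of $|B_0|$, computable from $L$ and $N$ in time $L\cdot\mathrm{polylog}(LN)$, with the following property. Let $0<\delta\le1/L$, $\zeta\in(0,1)$ and $N\ge A_0L^3/(\zeta\delta^2)$. For every fixed $G$, with probability at least $1-\zeta$ over the wiring:*

1. *if $\mathrm{bias}(G)\ge\delta$, then $\mathrm{bias}(\mathrm{Amp}(G))\ge cL\delta$;*
2. *if $\mathrm{bias}(G)\le-\delta$, then $\mathrm{bias}(\mathrm{Amp}(G))\le-cL\delta$.*

*Proof.* We analyze an ideal recursion and then show that the densities of the sets $B_i$ follow it. For $|\eta|\le1/L$ and a starting value $\mu_0\in(0,1]$, put
$$\mu_i=\frac{1+\eta}2\,(2\mu_{i-1}-\mu_{i-1}^2),\qquad\Phi(\eta)=1-(1-\mu_L)^L.$$
Taking reciprocals gives
$$\frac1{\mu_i}=\frac1{1+\eta}\Big(\frac1{\mu_{i-1}}+\frac1{2-\mu_{i-1}}\Big).\tag{1}$$

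*Calibration.* At $\eta=0$, equation (1) gives $1/\mu_L-1/\mu_0\in[L/2,L]$. The condition $\Phi(0)=\frac12$ says that $1/\mu_L=1/(1-2^{-1/L})$, and this number lies in $[L/\ln2,\ L/\ln2+1]$. By continuity and monotonicity, a unique $\mu_0$ satisfies the condition, and $0.44L\le1/\mu_0\le L$. Fix this $\mu_0$ for all $\eta$.

Let $|B_0|$ be an integer within $2$ of $\mu_0N$. It can be found by binary search with $O(\log(LN))$-bit arithmetic. Indeed, at $\eta=0$ the derivative of $\mu_L$ with respect to $\mu_0$ is $\prod_{i<L}(1-\mu_i)$, which is $\Theta(1)$ on the stated range.

*Gain.* For $|\eta|\le1/L$ and $0\le i\le L$, equation (1) gives
$$\frac L7\le\frac{0.44L}{(1+1/L)^i}\le\frac1{\mu_i}\le\frac{L+i}{(1-1/L)^i}\le6L.$$
Let $e_i=\frac{d}{d\eta}\ln\mu_i$. Then $e_0=0$ and
$$e_i=\frac1{1+\eta}+\Big(1-\frac{\mu_{i-1}}{2-\mu_{i-1}}\Big)e_{i-1}\ge\frac12+\Big(1-\frac7L\Big)e_{i-1}.$$
Since $(1-7/L)^L\ge e^{-8}$ for $L\ge100$, we get $e_L\ge e^{-8}L/2$. Therefore
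$$\Phi'(\eta)=L\mu_L(1-\mu_L)^{L-1}e_L\ge\tfrac16\cdot e^{-8}\cdot e^{-8}L/2=cL.$$
It follows that $\Phi(\delta)\ge\frac12+cL\delta$ and $\Phi(-\delta)\le\frac12-cL\delta$.

*Concentration.* Take $\eta=\delta$ in case 1 and $\eta=-\delta$ in case 2. By monotonicity we may shrink $G$ in case 1, or enlarge it in case 2, so that its density $p$ is within $1/N$ of $(1+\eta)/2$. Put $\xi=c\delta/(14L)$ and $\tilde\mu_i=|B_i|/N$. For large $A_0$ we have $2/N\le\xi$.

Given $B_{i-1}$, the events $u\in B_i$ are pairwise independent, each with probability $p(2\tilde\mu_{i-1}-\tilde\mu_{i-1}^2)$. Given $B_L$, the events $u\in\mathrm{Amp}(G)$ are pairwise independent, each with probability $1-(1-\tilde\mu_L)^L$. By Chebyshev's inequality, all $L+1$ densities are within $\xi$ of their conditional means, except with probability $(L+1)/(4N\xi^2)\le\zeta$. In that event
$$|\tilde\mu_i-\mu_i|\le(1+1/L)\,|\tilde\mu_{i-1}-\mu_{i-1}|+2\xi,$$
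so $|\tilde\mu_L-\mu_L|\le e(2L+1)\xi\le6L\xi$. The density of $\mathrm{Amp}(G)$ is then within $7L^2\xi=cL\delta/2$ of $\Phi(\eta)$, which proves both cases. ∎

The one-round protocol also needs evidence of non-membership. A *refutation* for $u$ is a subforest of the forest of $u$ that contains all roots and obeys two rules:

- each node at a positive layer either *cites* its item and is a leaf, or has both its children in the subforest;
- no node at layer $0$ has its state in $B_0$.

The *search forest* of $u$ for $G$ starts at the roots and expands exactly the nodes whose items lie in $G$. If $u\notin\mathrm{Amp}(G)$, the search forest is a refutation that cites only non-members of $G$.

**Lemma 3.4 (Refutations).**

1. *Any witness and any refutation for the same $u$ cite a common item.*
2. *For fixed $u$ and fixed $G$ with $|G|\le N/2$, the search forest has expected size at most $2L^2$.*

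*Proof.* Follow the witness from its root inside the refutation. It cannot reach layer $0$ there, since its last state is in $B_0$. So it meets a leaf at a positive layer, and both objects cite the item of that leaf.

For the second statement, fix a root and a sequence of left and right moves. The items along this path and its final state are independent and uniform, because each is the value of a separate random map. So the expected number of search nodes at depth $j$ is $L(2|G|/N)^j\le L$. Summing over $0\le j\le L$ gives the bound. ∎

### 3.4 The counting game

**Lemma 3.5 (Counting game).** *Suppose two players disagree on whether at least $k$ of the statements $\varphi_1,\dots,\varphi_n$ are true. There is a game of $O(\log n)$ one-bit moves that ends either with a winner or with a disagreement about one $\varphi_j$. It is refereed in time $\mathrm{polylog}\,n$ without evaluating any statement. A player who is right initially, and knows all truth values, can ensure in time $n\,\mathrm{polylog}\,n$ that it wins or is right about $\varphi_j$.*

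*Proof.* Use a balanced binary tree in which each node holds two $O(\log n)$-bit numbers whose sum is the count in its subtree. Two carry-save additions merge the numbers of two children in constant depth. At the root, add the two numbers and compare with $k$ in depth $O(\log n)$. This gives a circuit of binary NAND gates with depth $O(\log n)$ and size $n\,\mathrm{polylog}\,n$. The inputs of any gate are computable in time $\mathrm{polylog}\,n$.

Start at the output. At a disputed gate, the player claiming value $1$ names an input that it claims is $0$. The other player is committed to that input being $1$. A player who is right can always remain right. The game ends at some $\varphi_j$, or at a constant, which determines the winner. ∎

## 4 Refereed learning protocols

Throughout this section $\ell$ is any $\lambda$-precise metric. Each protocol uses $r$ independent *copies* of a random experiment, where $r$ is odd and is a sufficiently large constant times $\log\frac1\beta$. By the analysis of Protocol 1, it suffices to prove two things with probability $1-\beta$: the honest prover recommends $s$, and it wins any dispute held at the true scale.

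### 4.1 Logarithmic communication

**Theorem 4.1 (Unrestricted interaction).** *There is a query-efficient, public-coin $(1+\varepsilon,\beta)$-refereed learning protocol with communication $O(\Lambda\log\frac1\beta+\log\lambda)$ and verifier runtime $\mathrm{poly}(\Lambda,\lambda)\log\frac1\beta$.*

*Proof.* Let $m$ be the least odd integer with $m\ge1024/\varepsilon^2$, and let $M=m2^{d+1}$. A copy is a list $T_1,\dots,T_M$ of pairwise independent uniform ballots. It is specified by an affine map over a field of size $2^{O(\Lambda)}$. An entry is *counted* if it is nonblank and fewer than $m$ nonblank entries precede it. A copy *endorses* $v$ if at least $(m+1)/2$ counted entries vote for $v$. No copy endorses both bits.

> **Protocol 2 (logarithmic communication).**
>
> 1. $\mathcal V$ sends $r$ copies. The parties run Protocol 1. An honest prover recommends the bit endorsed by a majority of the copies, if there is one.
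> 2. $\mathcal P_0$ names $(r+1)/2$ copies that it claims endorse $v_0$. Then $\mathcal P_1$ disputes one of them.
> 3. The provers play the counting game on the statements "$T_j$ is counted and votes for $v_0$."
> 4. The prover denying the final statement chooses one of two objections. If it denies that $T_j$ votes for $v_0$, then $\mathcal V$ inspects $T_j$. If it claims that at least $m$ earlier entries are nonblank, the provers play the counting game on that claim and $\mathcal V$ inspects the resulting entry.
> 5. The prover who is right about the inspected entry wins.

We first show that a copy endorses $s$ with probability at least $\frac34$. Let $\sigma$ be the fraction of nonblank ballots. Let $X_v$ count the votes for $v$ among the first $\lceil m/\sigma\rceil\le M$ entries. Lemma 3.1 and pairwise independence give
$$\mathbb EX_s\ge m\big(\tfrac12+\tfrac\varepsilon8\big),\qquad\mathbb EX_{1-s}\le(m+1)\big(\tfrac12-\tfrac\varepsilon8\big),\qquad\mathrm{Var}\,X_v\le m+1.$$
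By Chebyshev's inequality, $X_s\ge(m+1)/2$ and $X_{1-s}\le(m-1)/2$, except with probability $256/(m\varepsilon^2)\le\frac14$. In that event each of the first $(m+1)/2$ votes for $s$ has at most $m-1$ nonblank predecessors, so the copy endorses $s$.

By Hoeffding's inequality, a majority of the copies endorse $s$ with probability at least $1-\beta$. An honest $\mathcal P_0$ then names only such copies. An honest $\mathcal P_1$ facing $v_0=1-s$ finds a named copy that does not endorse $v_0$. In both cases the honest prover is right at the start of Step 3, and it wins by Lemma 3.5.

An honest prover needs $f$ only at counted entries, so it makes at most $rm$ queries to $f$. The copies take $O(r\Lambda)$ bits and each counting game takes $O(\log M)=O(\Lambda)$ bits. The time bounds follow from Lemma 3.5. ∎

### 4.2 A bounded number of turns

**Theorem 4.2 ($t$ turns).** *For every integer $t$ with $2\le t\le2+\log\frac1\varepsilon$, there is a query-efficient, public-coin, $t$-turn $(1+\varepsilon,\beta)$-refereed learning protocol with communication*
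$$O\Big(\varepsilon^{-1/(t-1)}\,\Lambda\log\tfrac1\varepsilon\,\log\tfrac1\beta+\log\lambda\Big)$$
*and verifier runtime $\varepsilon^{-1/(t-1)}\,\mathrm{poly}(\Lambda,\lambda)\log\frac1\beta$. The implied constants do not depend on $t$.*

At the largest allowed $t$ we have $\varepsilon^{-1/(t-1)}\le2$, so the bounds also hold for all larger $t$.

*Proof.* Put
$$\tau=t-1,\qquad L=\lceil\varepsilon^{-1/\tau}/c\rceil,\qquad\delta_i=c\,(cL)^{i-\tau}\quad(0\le i\le\tau).$$
Then $\delta_{i+1}=cL\delta_i$, $\delta_\tau=c$, and $\delta_i\le1/L$ for $i<\tau$. Since $\varepsilon^{-1/\tau}\le cL\le2\varepsilon^{-1/\tau}$, we also have $c\varepsilon^2/2\le\delta_0\le\varepsilon/16$.

Let $m$ be the panel size of Lemma 3.2 for failure probability $c/8$. Choose a power of two $N\ge m$ that satisfies Lemma 3.3 with $\delta=\delta_0$ and $\zeta=c/(8\tau)$. We can take $N=\mathrm{poly}(1/\varepsilon)$. Assign the elements of $[N]$ to voters by reduction modulo $m$, so that each voter gets $N/m$ elements.

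A copy consists of a panel, $\tau$ independent wirings, and a uniform element $u^*\in[N]$. For $v\in\{0,1\}$, let $G_0^v$ be the set of elements whose voter votes for $(v+\tau)\bmod2$. Define
$$G_i^v=\mathrm{Amp}_i\big([N]\setminus G_{i-1}^v\big)\qquad(1\le i\le\tau),$$
where $\mathrm{Amp}_i$ uses the $i$th wiring. The copy *endorses* $v$ if $u^*\in G_\tau^v$.

**Claim 4.3.** *A copy endorses $s$ with probability at least $\frac12+\frac c4$. It endorses $1-s$ with probability at most $\frac12-\frac c4$.*

*Proof.* We show by induction that $(-1)^{\tau-i}\,\mathrm{bias}(G_i^s)\ge\delta_i$. For $i=0$ this holds except with probability $c/8$, by Lemma 3.2. Complementing a set negates its bias, and the $i$th wiring is independent of $G_{i-1}^s$. So Lemma 3.3 gives each inductive step except with probability $c/(8\tau)$.

Thus $G_\tau^s$ has density at least $(1+c)/2$, except with probability $c/4$. This proves the first statement. The second follows by the same argument with all signs reversed. ∎

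In the protocol, write $G_i$ for $G_i^{v_0}$. A *level-$i$ witness* for $u$ is a witness in the $i$th wiring. It supports the claim $u\in G_i$ by asserting that its $L$ items lie outside $G_{i-1}$. At level $1$ these are assertions about votes, and the witness must include a pointer for each of them.

> **Protocol 3 ($t$ turns).** $\mathcal V$ sends $r$ copies. The provers alternate, starting with $\mathcal P_0$, and their first messages carry the headers of Protocol 1. An honest prover recommends a bit endorsed by a majority of the copies, if there is one.
>
> 1. *Turn $1$.* $\mathcal P_0$ names $(r+1)/2$ copies and gives a level-$\tau$ witness for $u^*$ in each.
> 2. *Turn $i$, for $2\le i\le\tau$.* The speaker selects one item $z$ cited in the preceding message and gives a level-$(\tau+1-i)$ witness for $z$ in the same copy.
> 3. *Turn $t$.* The speaker selects one pointer in the preceding message and one entry about which that pointer makes an assertion.
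> 4. $\mathcal V$ inspects that entry. The last speaker wins if the assertion is false, and loses otherwise.

By Claim 4.3 and Hoeffding's inequality, with probability at least $1-\beta$ a majority of the copies endorse $s$ and only a minority endorse $1-s$. Assume this event. The honest prover then recommends $s$.

Call a message *true* if all assertions of its witnesses and pointers hold. We show that in a dispute, during turns $1,\dots,\tau$, the honest prover can send true messages and the other prover cannot.

This holds in turn $1$. An honest $\mathcal P_0$ has enough endorsing copies, while a $\mathcal P_0$ recommending $1-s$ must name a copy with $u^*\notin G_\tau$. Now consider a message at level $j\ge2$.

- If it is true, every cited item lies outside $G_{j-1}$. So no true reply exists.
- If it is not true, it cites some $z\in G_{j-1}$. This $z$ has a true level-$(j-1)$ witness, with correct pointers if $j=2$.

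In the last turn, therefore, an honest speaker can select a false assertion and a dishonest speaker cannot. The honest prover wins.

It remains to count costs. A copy takes $O(\Lambda\log\frac1\varepsilon+\tau L\log N)$ bits. The witnesses and pointers take $O(rL\Lambda+tL)$ bits. Since $L=O(\varepsilon^{-1/\tau})$ and both $\tau$ and $\log N$ are $O(\log\frac1\varepsilon)$, the communication bound follows. The verifier computes $|B_0|$, follows at most $r+t$ paths of length $L$, and evaluates one entry. An honest prover finds all votes with at most $rm$ queries to $f$. It then computes every set $B_j$ of every amplifier, and any witness it needs, in time $\mathrm{poly}(1/\varepsilon)$ per copy. ∎

### 4.3 One simultaneous round

**Theorem 4.4 (One round).** *There is a query-efficient, public-coin, one-round $(1+\varepsilon,\beta)$-refereed learning protocol with communication $O(\varepsilon^{-3/2}\Lambda\log\frac1\beta+\log\lambda)$ and verifier runtime $\varepsilon^{-3/2}\,\mathrm{poly}(\Lambda,\lambda)\log\frac1\beta$.*

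*Proof.* Use the copies of Theorem 4.2 with $\tau=2$, so that $L=O(\varepsilon^{-1/2})$. Write $G_i=G_i^0$. Thus $G_0$ is the set of elements whose voter votes for $0$. The *verdict* of a copy is $0$ if $u^*\in G_2$, and $1$ otherwise. We define two kinds of certificate.

- A *$0$-certificate* is a witness for $u^*$ in the second wiring, together with a refutation in the first wiring for each item it cites. Every item cited by these refutations has a pointer for the vote $0$.
- A *$1$-certificate* is a refutation for $u^*$ in the second wiring, together with a witness in the first wiring for each item it cites. Every item cited by these witnesses has a pointer for the vote $1$.

The *size* of a certificate is its total number of nodes. A certificate is *true* if all its pointers are correct. A true $v$-certificate implies that the verdict is $v$.

**Claim 4.5.** *For an absolute constant $A_1$, a copy has a true $s$-certificate of size at most $A_1L^3$ with probability at least $\frac12+\frac c8$.*

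*Proof.* Suppose $s=1$. As in Claim 4.3, with probability at least $\frac12+\frac c4$ we have both $\mathrm{bias}(G_1)\ge\delta_1$ and $u^*\notin G_2$. Given the first condition, Lemma 3.4 and Markov's inequality bound the search forest of $u^*$ for $[N]\setminus G_1$ by $O(L^2)$, except with probability $c/8$. Each item it cites lies in $G_1$, and so has a witness citing only votes for $1$. The total size is $O(L^3)$.

Now suppose $s=0$. Let $\mathrm{cost}(z)$ be the size of the search forest of $z$ for $[N]\setminus G_0$ in the first wiring. Except with probability $\frac c8+\frac c{16}+\frac c{16}$, the following all hold:

- $\mathrm{bias}(G_0)\ge\delta_0$, by Lemma 3.2;
- $\mathrm{bias}([N]\setminus G_1)\ge\delta_1=1/L$, by Lemma 3.3;
- $\mathbb E_{z\in[N]}\,\mathrm{cost}(z)=O(L^2)$, by Lemma 3.4 and Markov's inequality.

Fix such a panel and first wiring. Choose $H\subseteq[N]\setminus G_1$ whose density $p$ satisfies $1+\frac1L\le2p\le1+\frac2L$. By Lemma 3.3, $u^*\in\mathrm{Amp}_2(H)$ with probability at least $\frac{1+c}2-\frac c{16}$.

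Consider all witnesses for $u^*$ that cite only members of $H$, and add up the costs of all their items. There are $L2^L$ candidate paths. Each has independent uniform items and an independent uniform final state. Since $|B_0|/N=O(1/L)$, the expected sum is at most
$$L2^L\cdot\frac{|B_0|}N\cdot L\,p^{L-1}\,\mathbb E_z\,\mathrm{cost}(z)=O\big((2p)^{L-1}L^3\big)=O(L^3).$$
By Markov's inequality the sum is $O(L^3)$, except with probability $c/16$. When such a witness exists, it and the search forests of its items then form a true $0$-certificate of size $O(L^3)$. The overall probability is at least $\frac{1+c}2-\frac{3c}8=\frac12+\frac c8$. ∎

> **Protocol 4 (one round).**
>
> 1. $\mathcal V$ sends $r$ copies.
> 2. Each $\mathcal P_b$ sends its header, together with $v_b$-certificates of size at most $A_1L^3$ for $(r+1)/2$ copies. An honest prover recommends the majority verdict and sends true certificates if it can.
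> 3. $\mathcal V$ runs Protocol 1 and checks that the certificates are well formed. If the dispute remains, it takes a copy certified by both provers.
> 4. Applying Lemma 3.4(1) in the second wiring and then in the first, $\mathcal V$ finds a voter that has a pointer for $0$ and a pointer for $1$. It inspects the entry at the smaller of the two indices. The prover whose assertion about that entry holds wins.

By Claim 4.5 and Hoeffding's inequality, with probability at least $1-\beta$ a majority of the copies have short true $s$-certificates. The honest prover then recommends $s$ and sends true certificates.

The two assertions in Step 4 are incompatible. If the indices agree, they assign opposite votes to one entry. If the indices differ, one prover calls the entry blank and the other does not. So the honest prover wins.

A certificate takes $O(L^3\Lambda)=O(\varepsilon^{-3/2}\Lambda)$ bits, which dominates the description of a copy. It is checked in time $L^3\,\mathrm{poly}(\Lambda)$. Given the votes, a smallest true certificate is found by dynamic programming over the $O(NL)$ layer–state pairs of each wiring, in time $\mathrm{poly}(1/\varepsilon)$. ∎

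## 5 Lower bounds for refereed learning

Both bounds hold for $\mathcal Y=\{0,1\}$, the zero-one loss and the uniform distribution. They allow the honest provers unlimited time and unlimited queries.

### 5.1 The tradeoff between turns and communication

**Theorem 5.1 (Lower bound for $t$ turns).** *For every $t\ge1$ there is $c_t>0$ with the following property. Let $2^d\ge4/\varepsilon$. Consider a public-coin, $t$-turn $(1+\varepsilon,\frac13)$-refereed learning protocol in which each prover message has at most $C$ bits and the verifier makes at most $q$ queries to $f$. Then*
$$q\,\big(C+\log\tfrac1\varepsilon\big)^{t-1}\ge\frac{c_t}{\varepsilon}.$$
*This holds even for the fixed models $h_0\equiv0$ and $h_1\equiv1$.*

For fixed $t\ge2$ and $d=\Theta(\log\frac1\varepsilon)$ in this range, Theorem 4.2 is therefore optimal up to logarithmic factors.

We need some notation. A *$p$-random* set contains each coordinate independently with probability $p$. For $x\in\{0,1\}^n$ and $R\subseteq[n]$, let $[x]_R$ be the subcube of points that agree with $x$ outside $R$. Write $\mathrm{dens}(Y\mid S)=|Y\cap S|/|S|$ and $\mathrm{dens}(Y)=|Y|/2^n$.

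Given sets $X,Y\subseteq\{0,1\}^n$ and $k\ge1$, call $(x,R)$ *rich* if $\mathrm{dens}(Y\mid[x]_R)\ge2^{-k}$. The ordered pair $(X,Y)$ is *$(p,k,\theta)$-linked* if $\mathrm{dens}(X)\ge2^{-k}$ and
$$\Pr[(x,R)\text{ is rich}]\ge\theta,$$
where $x$ is uniform in $X$ and $R$ is an independent $p$-random set. In this experiment, when $(x,R)$ is rich, we also draw $y$ uniformly from $Y\cap[x]_R$.

The first two lemmas show that a link can be reversed.

**Lemma 5.2 (Harmonic means [Kor26]).** *Let $F:\{0,1\}^W\to\{0,1\}$ have mean $\alpha>0$. For $J\subseteq W$ let $F_J(u)=\mathbb E[F(z)\mid z_J=u]$. Let $j$ be a positive integer, and let $J$ be $p$-random with $p\le1/(4j)$. With probability at least $1-\ln(2/\alpha)/j$,*
$$\mathbb E_{u\in\{0,1\}^J}\big[1/F_J(u)\big]\le4/\alpha^2.$$

*Proof.* For any $F\ge0$ define $H_J(F)=1/\mathbb E_u[1/F_J(u)]$, with value $0$ if $F_J$ vanishes somewhere. By Cauchy–Schwarz, $H_J(F)$ is the minimum of $\mathbb E[F\psi^2]$ over functions $\psi$ of mean $1$ that depend only on the coordinates in $J$. Hence $H_J(F)$ is concave in $F$, nonincreasing in $J$, and at most $\mathbb EF$.

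We show by induction on $|W|$ that $\mathbb E_J\sqrt{H_J(F)}\ge\mathbb E\sqrt F$ when $J$ is $\frac14$-random. The case $W=\emptyset$ is an equality. Otherwise fix $i\in W$ and let $F^0,F^1$ be the restrictions of $F$ on coordinate $i$. For $J\subseteq W\setminus\{i\}$ put $a=H_J(F^0)$ and $b=H_J(F^1)$. Then $H_J(F)\ge(a+b)/2$ by concavity, and $H_{J\cup\{i\}}(F)=2ab/(a+b)$, read as $0$ if $a=b=0$. So it suffices to prove
$$\frac34\sqrt{\frac{a+b}2}+\frac14\sqrt{\frac{2ab}{a+b}}\ge\frac{\sqrt a+\sqrt b}2.$$
Scale so that $a+b=2$ and put $u=\sqrt{ab}$. The inequality becomes $(3+u)/4\ge\sqrt{(1+u)/2}$, which is the AM–GM inequality.

For Boolean $F$ we have $\mathbb E\sqrt F=\alpha$ and $H_J(F)\le1$. So a $\frac14$-random set belongs to the down-closed family $\mathcal J=\{J:H_J(F)\ge\alpha^2/4\}$ with probability at least $\alpha/2$. The union of $j$ independent $p$-random sets has rate at most $\frac14$. If the union belongs to $\mathcal J$, so does each of the $j$ sets. Therefore $\Pr[J\in\mathcal J]\ge(\alpha/2)^{1/j}\ge1-\ln(2/\alpha)/j$. ∎

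**Lemma 5.3 (Reversing a link).** *Let $(X,Y)$ be $(p,k,\theta)$-linked. Put*
$$\alpha_0=\theta2^{-k}/4,\qquad j=\big\lceil\tfrac4\theta\ln\tfrac2{\alpha_0}\big\rceil,\qquad p'=4jp.$$
*If $p'\le1$, then there is $Y'\subseteq Y$ such that $(Y',X)$ is $\big(p',\ 3k+7+2\log\frac1\theta,\ \frac\theta8\big)$-linked.*

*Proof.* Add an independent $p'$-random set $R'$ to the experiment. Put $W=R\cup R'$ and $J=W\setminus R'$. Given $x$ and $W$, the set $J$ contains each element of $W$ independently, with probability $p(1-p')/(p+p'-pp')\le1/(4j)$.

Let $F$ be the indicator of $X$ on $[x]_W$. For fixed $W$, the subcubes in which $X$ has density below $\alpha_0$ contain at most $\alpha_02^n\le\theta|X|/4$ points of $X$. So $F$ has mean at least $\alpha_0$, except with probability $\theta/4$. By Lemma 5.2, with probability at least $\theta/2$ the pair $(x,R)$ is rich and $\mathbb E_u[1/F_J(u)]\le4/\alpha_0^2$.

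Fix such $x,R,R'$. Every $z\in[x]_R$ satisfies $\mathrm{dens}(X\mid[z]_{R'})=F_J(z_J)$. Since $J\subseteq R$, a uniform $z\in[x]_R$ has uniform $z_J$. Put $\alpha_1=2^{-k}\alpha_0^2/8=\theta^22^{-3k-7}$. By Markov's inequality, at most a $2^{-k}/2$ fraction of $[x]_R$ has $F_J(z_J)<\alpha_1$. This is at most half of $Y\cap[x]_R$. Consequently
$$\Pr\big[(x,R)\text{ is rich and }\mathrm{dens}(X\mid[y]_{R'})\ge\alpha_1\big]\ge\theta/4.$$

Let $Y'$ be the set of $z\in Y$ with $\Pr_{R'}[\mathrm{dens}(X\mid[z]_{R'})\ge\alpha_1]\ge\theta/8$. Since $R'$ is independent of $(x,R,y)$, the event that $(x,R)$ is rich and $y\in Y'$ has probability at least $\theta/8$. On the other hand, for each fixed $z$,
$$\Pr[(x,R)\text{ is rich and }y=z]\le\mathbb E_R\sum_{x\in[z]_R}2^{k-n}\cdot2^{k-|R|}=2^{2k-n}.$$
So $\mathrm{dens}(Y')\ge\theta2^{-2k}/8\ge\alpha_1$, and $(Y',X)$ is linked as claimed. ∎

The next two lemmas follow a link through a prover message and through a coin toss. A function $V:\{0,1\}^n\to[0,1]$ *$\gamma$-separates* $(X,Y)$ if $V(x)\ge V(y)+\gamma$ for all $x\in X$ and $y\in Y$.

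**Lemma 5.4 (A prover message).** *Let $(X,Y)$ be $(p,k,\theta)$-linked and $\gamma$-separated by $V=\max_aV_a$, where $a$ takes at most $2^{C+1}$ values. Then there are $a$ and $X'\subseteq X$ such that $(X',Y)$ is $\gamma$-separated by $V_a$ and is $\big(p,\ k+C+2+\log\frac1\theta,\ \frac\theta2\big)$-linked.*

*Proof.* Partition $X$ according to a maximizing value of $a$. The parts smaller than $\theta2^{-C-2}|X|$ cover at most a $\theta/2$ fraction of $X$. So in some other part $X'$, the conditional probability of richness is at least $\theta/2$. For its value $a$, and for all $x\in X'$ and $y\in Y$, we have $V_a(x)=V(x)\ge V(y)+\gamma\ge V_a(y)+\gamma$. ∎

**Lemma 5.5 (A coin toss).** *Let $(X,Y)$ be $(p,k,\theta)$-linked and $\gamma$-separated by $V=\mathbb E_\omega V_\omega$, where each $V_\omega$ takes values in $[0,1]$. Put $\theta'=\theta\gamma/4$. Then there are $\omega$, $X'\subseteq X$ and $Y'\subseteq Y$ such that $(X',Y')$ is $\frac\gamma2$-separated by $V_\omega$ and is $\big(p,\ k+\log\frac1{\theta'},\ \theta'\big)$-linked.*

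*Proof.* Draw $\omega$ and an independent uniform threshold $\eta\in[0,1]$. Let
$$X'=\{x\in X:V_\omega(x)\ge\eta+\gamma/2\},\qquad Y'=\{y\in Y:V_\omega(y)\le\eta\}.$$
These sets are $\frac\gamma2$-separated by $V_\omega$. A fixed pair $(x,y)\in X\times Y$ lies in $X'\times Y'$ with probability
$$\mathbb E_\omega\max\{0,\ V_\omega(x)-V_\omega(y)-\gamma/2\}\ge\gamma/2.$$
We can therefore fix $\omega$ and $\eta$ so that $\Pr[(x,R)\text{ is rich},\ x\in X',\ y\in Y']\ge2\theta'$.

The rich pairs for which $\Pr[y\in Y'\mid x,R]<\theta'$ contribute at most $\theta'$ to this probability. Hence
$$\Pr\big[x\in X'\text{ and }\mathrm{dens}(Y'\mid[x]_R)\ge\theta'2^{-k}\big]\ge\theta'.$$
This gives $|X'|\ge\theta'|X|$, and conditioning on $x\in X'$ gives the stated link. ∎

*Proof of Theorem 5.1.* Let $n$ be the power of two in $(2/\varepsilon,4/\varepsilon]$, so $8\le n\le2^d$. Restrict attention to functions $f$ of the first $\log n$ coordinates, and identify $f$ with its table $z\in\{0,1\}^n$. Let $Z_0$ and $Z_1$ be the sets of tables of Hamming weight $n/2-1$ and $n/2+1$, respectively. On $Z_b$ the winner is $b$, because the ratio of the losses is $(n+2)/(n-2)>1+4/n\ge1+\varepsilon$.

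*The game.* View the protocol as a game in which both provers know $z$ and $\mathcal P_b$ wants the output $b$. A position $\pi$ records the coins and prover messages so far. Together with $z$ it determines all messages of the verifier, so the game has perfect information. Let $V_\pi^b(z)$ be the probability of output $b$ under optimal play from $\pi$. Then $V_\pi^{1-b}=1-V_\pi^b$. At a coin toss, $V^b_\pi$ is an average over successors. When $\mathcal P_b$ speaks, it is a maximum over at most $2^{C+1}$ successors.

At the initial position, $V^b\ge\frac23$ on $Z_b$, since the honest $\mathcal P_b$ achieves this against every opponent. Likewise $V^b\le\frac13$ on $Z_{1-b}$. So $V^b$ $\frac13$-separates $(Z_b,Z_{1-b})$. In particular $q\ge1$.

*The initial link.* Let $\mathcal P_b$ be the first speaker. Then $\mathrm{dens}(Z_b)\ge n^{-2}$. Fix $x\in Z_b$ and let $R$ be $\frac1n$-random. With probability
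$$\binom{n/2+1}2n^{-2}(1-1/n)^{n-2}\ge\frac1{24},$$
the set $R$ consists of exactly two coordinates on which $x$ takes its majority value. In that case $\mathrm{dens}(Z_{1-b}\mid[x]_R)=\frac14$. Thus $(Z_b,Z_{1-b})$ is $(\frac1n,\,2\log n,\,\frac1{24})$-linked.

*The descent.* We maintain a position $\pi$, a bit $b$, and a $(p,k,\theta)$-linked pair $(X,Y)$ that is $\gamma$-separated by $V_\pi^b$. For each of the $t$ turns we do the following.

1. Apply Lemma 5.5 to fix all coins tossed since the previous turn.
2. If the next speaker is $\mathcal P_{1-b}$, replace $(X,Y)$ by the pair $(Y',X)$ of Lemma 5.3 and replace $b$ by $1-b$. Separation is preserved because $V_\pi^{1-b}=1-V_\pi^b$.
3. Apply Lemma 5.4 to fix the message of $\mathcal P_b$.

Throughout, $\theta$ and $\gamma$ are bounded below by positive constants depending only on $t$, and $k=O_t(C+\log n)$. Only Step 2 changes $p$. It is used at most $t-1$ times, and each use multiplies $p$ by $O_t(k)$. So every rate that arises satisfies
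$$p\le\frac{A_t\,(C+\log n)^{t-1}}n\tag{2}$$
for a constant $A_t$. If Step 2 ever calls for a rate above $1$, then (2) and $q\ge1$ already prove the theorem. Otherwise the descent reaches a position $\pi$ just after the last prover message.

*The final check.* At this position, $V_\pi^b(z)$ is the acceptance probability of a randomized algorithm making at most $q$ queries to $z$. This algorithm runs the verifier from the start with the recorded coins and messages, and then with fresh coins.

If $(x,R)$ is rich, some $y\in Y$ differs from $x$ only inside $R$. By separation, the algorithm on input $x$ must then query a coordinate in $R$ with probability at least $\gamma$. So it queries a coordinate in $R$ with overall probability at least $\theta\gamma$. But $R$ is independent of $x$ and of the fresh coins, so this probability is at most $qp$. Combining $qp\ge\theta\gamma$ with (2) and $n=\Theta(1/\varepsilon)$ completes the proof. ∎

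Theorem 5.1 with $t=2$ also covers public-coin one-round protocols with deterministic honest provers. In such a protocol the dishonest prover can compute the honest message, so seeing it first gives no advantage.

### 5.2 Dependence on the dimension

The last bound allows private coins and any number of rounds. It combines the point functions of [CLW25] with a counting argument similar to one in [BIM+26].

**Theorem 5.6 (Lower bound in $d$).** *Suppose the verifier of a $(1+\varepsilon,\frac13)$-refereed learning protocol reads at most $C$ bits from the provers and makes at most $q$ queries in total to $f,h_0,h_1$. Then $C\ge d-\log(3q)$.*

*Proof.* Choose $x^*\in\{0,1\}^d$ uniformly. Let $h_0\equiv0$ and let $h_1$ be the indicator of $x^*$. Let each $\mathcal P_b$ run its honest strategy for the instance with $f=h_b$. When the true $f$ is $h_b$, prover $\mathcal P_b$ is honest and $h_b$ is the only model with zero loss. So the verifier outputs $b$ with probability at least $\frac23$.

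With the same coins, the executions for $f=h_0$ and $f=h_1$ coincide until the verifier makes a query at $x^*$. Such a query must therefore occur with probability at least $\frac13$.

Now fix the verifier's coins. Before its first query at $x^*$, every answer from $f,h_0,h_1$ is $0$. Over all $2^C$ strings it might read from the provers, it can query at most $q2^C$ points while receiving only zeros. This set of points does not depend on $x^*$. Hence $q2^C/2^d\ge\frac13$. ∎

Together with Theorem 4.1, this shows that the communication complexity of query-efficient refereed learning is $\Theta(d)$ when $\beta$ is constant, $\varepsilon\ge2^{-d}$ and $d\le\lambda\le2^{O(d)}$.

## References

- [Ama09] K. Amano. Bounds on the size of small depth circuits for approximating majority. ICALP 2009.
- [BIM+26] J. Brown-Cohen, G. Irving, S. C. Marshall, I. Newman, G. Piliouras, M. Szegedy. Debate is efficient with your time. arXiv:2602.08630.
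- [BIP23] J. Brown-Cohen, G. Irving, G. Piliouras. Scalable AI safety via doubly-efficient debate. arXiv:2311.14125.
- [CD21] X. Chen, M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. COLT 2021.
- [CG89] B. Chor, O. Goldreich. On the power of two-point based sampling. Journal of Complexity, 1989.
- [CLW25] R. Canetti, E. Linder, C. Wagaman. Refereed learning. arXiv:2510.05440, version of March 2026.
- [CRR13] R. Canetti, B. Riva, G. N. Rothblum. Refereed delegation of computation. Information and Computation, 2013.
- [FK97] U. Feige, J. Kilian. Making games short. STOC 1997.
- [GRSS23] M. Göös, A. Riazanov, A. Sofronova, D. Sokolov. Top-down lower bounds for depth-four circuits. FOCS 2023.
- [Hås86] J. Håstad. Almost optimal lower bounds for small depth circuits. STOC 1986.
- [HMP06] S. Hoory, A. Magen, T. Pitassi. Monotone circuits for the majority function. RANDOM 2006.
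- [Ind01] P. Indyk. A small approximately min-wise independent family of hash functions. Journal of Algorithms, 2001.
- [Kor26] O. Korten. Top-down lower bounds for all depths. arXiv:2609.38677.
- [KW90] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. SIAM Journal on Discrete Mathematics, 1990.
- [LSSTV19] N. Limaye, K. Sreenivasaiah, S. Srinivasan, U. Tripathi, S. Venkitesh. A fixed-depth size-hierarchy theorem for $\mathrm{AC}^0[\oplus]$ via the coin problem. STOC 2019. arXiv:1809.04092.
- [LXCB26] J. Li, Z. Xun, L. Chen, J. Brown-Cohen. How to have a sensitive debate: an instance-optimal protocol for AI debate. arXiv:2610.02557.
- [OS07] R. O'Donnell, R. A. Servedio. Learning monotone decision trees in polynomial time. SIAM Journal on Computing, 2007.
- [OW07] R. O'Donnell, K. Wimmer. Approximation by DNF: examples and counterexamples. ICALP 2007.
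- [RS17] B. Rossman, S. Srinivasan. Separation of $\mathrm{AC}^0[\oplus]$ formulas and circuits. arXiv:1702.03625.
- [SLS12] C. Sawade, N. Landwehr, T. Scheffer. Active comparison of prediction models. NeurIPS 2012.
- [ST23] S. Srinivasan, U. Tripathi. Optimal explicit small-depth formulas for the coin problem. STOC 2023.
- [SV10] R. Shaltiel, E. Viola. Hardness amplification proofs require majority. SIAM Journal on Computing, 2010.
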